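# A SHORT PROOF OF THE MODULUS OF CONTINUITY BOUND FOR POSITIVE SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the recovery of separated, non-negative spikes from noisy low-frequency data. Qiao and Pal showed that the Modulus of Continuity (MC) of this problem on a grid of size $N$ is $O(N^{2.5})$. Their proof rests on the dual polynomials of Candès and Fernandez-Granda. We give a short, self-contained proof whose main tool is the fact that a nonzero trigonometric polynomial of degree $D$ has at most $2D$ zeros. It yields a smaller bound, with an explicit constant, and needs only $n\ge5$ measurements instead of $n>256$. A separate argument shows that the exact order of the MC is $(N/n)^{5/2}$.

***Index Terms*—** Super-resolution, Modulus of Continuity, Positivity, Dual Certificates, Zero Counting.

## 1. INTRODUCTION

A microscope or a telescope records only the low frequencies of a scene. Super-resolution seeks the missing frequencies by using prior knowledge, typically that the scene consists of separated point sources of positive intensity. The basic theoretical question is how much this process amplifies noise.

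Donoho [1] measured the amplification by a modulus of continuity. Candès and Fernandez-Granda [2, 3] obtained stability guarantees for convex programs from dual polynomials, built by interpolation with a squared Fejér kernel and its derivative. Morgenshtern and Candès [4] adapted these polynomials to positive sources. For separated spikes on a grid of size $N$, observed through $n$ frequencies, they showed that $l_1$ noise is amplified by $O((N/n)^2)$. Qiao and Pal [5] then bounded the $l_2$ modulus of continuity when the estimate is only required to be non-negative. They used an extrapolation theorem for Toeplitz matrices [6], which also depends on [2, 3].

In this paper, we prove the main theorem of [5] without any of these results. We keep the duality step of [4], which takes a few lines, and replace the construction of the dual polynomial, where the difficulty lies. Our polynomial is the noise-space function of MUSIC [7], already used as a certificate for non-negative measures in [8]. All its required properties are immediate except for a lower bound away from the spikes. Our contribution is to obtain that bound by counting zeros.

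## 2. PROBLEM FORMULATION

Let $N$ be even and let $n<N$ be odd. Write $e(t)=e^{j2\pi t}$ and

$$M\triangleq\frac{n+1}{2}.$$

The data are

$$\mathbf y=\mathbf Q\mathbf x^\star+\mathbf w,\qquad \mathbf x^\star\in\mathbb R_+^N,\qquad \mathbf Q=\mathbf F_N^H\boldsymbol\Lambda_n\mathbf F_N. \tag{1}$$

Here $\mathbf w$ is noise, and $[\mathbf F_N]_{k,l}=N^{-1/2}e(-kl/N)$, for $-N/2<k\le N/2$ and $0\le l<N$, is the unitary DFT. The diagonal $0/1$ matrix $\boldsymbol\Lambda_n$ keeps the $n$ frequencies $|k|\le M-1$. Thus $\mathbf Q$ is the orthogonal projector onto the sample vectors $(p(l/N))_l$ of trigonometric polynomials $p$ of degree at most $M-1$. We address the following question:

**(Q):** Is there an elementary way to bound $\|\mathbf x^\#-\mathbf x^\star\|_2$ in terms of $\|\mathbf Q(\mathbf x^\#-\mathbf x^\star)\|_2$, for every estimate $\mathbf x^\#\ge\mathbf 0$?

### 2.1. Modulus of Continuity and the Known Bound

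Let $\rho(s,t)=\min_{k\in\mathbb Z}|s-t-k|$ be the distance on $\mathbb T=\mathbb R/\mathbb Z$. We write $\rho(t,S)$ for the distance from $t$ to a set $S$, with $\rho(t,\emptyset)=\infty$.

**Definition 1.** *The class $\Delta_{sep}^+$ consists of all $\mathbf x\in\mathbb R^N_+$ such that $\rho(k/N,l/N)\ge 4/(n-1)$ for distinct $k,l\in\operatorname{supp}(\mathbf x)$.*

**Definition 2.** *The modulus of continuity $MC=MC(\mathbf Q,\Delta_{sep}^+,\mathbb R_+^N,2)$ is*

$$MC\triangleq\sup_{\substack{\mathbf x^\star\in\Delta_{sep}^+,\ \mathbf x^\#\in\mathbb R_+^N\\ \mathbf x^\#\ne\mathbf x^\star}}\frac{\|\mathbf x^\#-\mathbf x^\star\|_2}{\|\mathbf Q(\mathbf x^\#-\mathbf x^\star)\|_2}.$$

The result that we reprove is the following.

**Theorem 1.** [5, Theorem 2] *There are positive constants $\bar c_1,\dots,\bar c_4$ such that, for $n>256$,*

$$MC\le\sqrt{2+(N-n+1)\beta(n,N)}, \tag{2}$$

*where*

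$$\beta(n,N)=\left(\bar c_1+\frac{\bar c_2\pi N}{n+1}+\frac{\bar c_3\pi^2N^2}{(n+1)^2}\right)^2\left(\bar c_4\sqrt{\frac{n+1}{8}}+1\right)^2.$$

**Remark 2.1.** No values of the constants are specified in [5]. They are inherited from an upper bound in [6], which asserts their existence and remains true when they are enlarged.

## 3. NEW PROOF OF THE BOUND AND APPLICATIONS

We begin with a maximum principle for rational functions.

**Lemma 1.** *Let a finite set $\Omega$ of at least two points cut the unit circle into open arcs, and let $z_0,\dots,z_D$ lie in $D+1$ different arcs. Let $R=A/B$, where $B(z)=\prod_{i=1}^D(z-z_i)$ and $A$ is a complex polynomial of degree at most $D$. Then*

$$|R(z_0)|\le\max_{\omega\in\Omega}|R(\omega)|.$$

*Proof.* Suppose that $\max_\Omega|R|<\lambda<|R(z_0)|$. After cancelling common factors and lowering $D$ accordingly, we may assume $A(z_i)\neq0$ for $1\le i\le D$. On the unit circle,

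$$|A|^2-\lambda^2|B|^2$$

is a real trigonometric polynomial of degree at most $D$. It is negative on $\Omega$ and positive at $z_0,\dots,z_D$. It therefore vanishes twice in each of $D+1$ disjoint arcs. This is impossible, since it has at most $2D$ zeros. $\square$

Next we bound the distance from one of the unit vectors

$$\mathbf a(t)\triangleq M^{-1/2}\,[1,e(t),\dots,e((M-1)t)]^T$$

to the span of a separated family of them.

**Lemma 2.** *Let $M\ge3$, and let the points of $S\subset\mathbb T$ have pairwise distances greater than $2/M$. For all $t\in\mathbb T$ and all complex numbers $c_s$,*

$$\Big\|\mathbf a(t)-\sum_{s\in S}c_s\mathbf a(s)\Big\|_2\ge\frac17\min\{1,M\rho(t,S)\}. \tag{3}$$

*Proof.* The case $S=\emptyset$ is trivial. Translating all points multiplies the vectors by one diagonal unitary matrix, so we may take $t=0$. Both sides of (3) are continuous in the points of $S$, so we may assume that none is a multiple of $1/M$. Put $d=\rho(0,S)$. Complex conjugation replaces $S$ by $-S$, so we may also assume $d\in S$.

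Let $\mathbf v$ be the vector in (3), let $\delta=\|\mathbf v\|_2$, and set

$$R(z)=\frac zM\sum_{s\in S}\frac{c_s\,(1-e(Ms))}{z-e(s)},\qquad \Omega=\{e(k/M):1\le k<M\}.$$

Summing geometric series gives

$$\mathbf a(0)^H\mathbf v=1-R(1),\qquad \mathbf a(k/M)^H\mathbf v=-R(e(k/M))\quad(1\le k<M).$$

By the Cauchy–Schwarz inequality,

$$|R(1)|\ge1-\delta,\qquad \max_\Omega|R|\le\delta. \tag{4}$$

The set $\Omega$ cuts the circle into the central arc $\{e(u):|u|<1/M\}$ and $M-2$ arcs half as long. By separation, each arc contains at most one of the points $e(s)$.

If $d>1/M$, the central arc contains none of them. Lemma 1 with $z_0=1$ gives $1-\delta\le\delta$, so $\delta\ge1/2$.

If $d<1/M$, we move the pole $e(d)$ into the next arc. By separation, $d$ is the only point of $S$ in $[-1/M,2/M]$. Lemma 1 with $z_0=1$ therefore applies to $RG$, where

$$G(z)=\frac{z-e(d)}{z-e(d')},\qquad d'=\frac3{2M}.$$

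We have $|G(e(u))|=\sin(\pi\rho(u,d))/\sin(\pi\rho(u,d'))$. The sine is increasing and concave on $[0,\pi/2]$, so this quotient lies between $1$ and $\rho(u,d)/\rho(u,d')$. At $u=0$ the latter ratio is $2Md/3<1$. At $u=k/M$ it is at most $4$, because $\rho(u,d')\ge1/(2M)$ and $\rho(d,d')\le3/(2M)$. Hence, by (4),

$$\frac{2Md}{3}(1-\delta)\le|R(1)G(1)|\le\max_\Omega|RG|\le4\delta.$$

Thus $Md\le(6+Md)\delta\le7\delta$. $\square$

We can now prove the main result.

**Theorem 2.** *For $n\ge5$,*

$$MC\le\sqrt{1+(N-n)\kappa^2},\qquad \kappa\triangleq\frac{392\,N^2}{(n+1)^2}. \tag{5}$$

*In particular, Theorem 1 holds with any $\bar c_3\ge40$ and any positive $\bar c_1,\bar c_2,\bar c_4$.*

*Proof.* Take $\mathbf x^\star\in\Delta^+_{sep}$ and $\mathbf x^\#\ge\mathbf 0$, and put

$$\mathbf h=\mathbf x^\#-\mathbf x^\star,\qquad S=\{l/N:h_l<0\}.$$

The vector $\mathbf h$ can be negative only on the support of $\mathbf x^\star$. The points of $S$ are therefore at least $4/(n-1)>2/M$ apart.

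Let $\mathbf P$ be the orthogonal projector onto $\{\mathbf a(s):s\in S\}^\perp$, and let

$$q(t)=\|\mathbf P\mathbf a(t)\|_2^2.$$

This is a trigonometric polynomial of degree at most $M-1$. It takes values in $[0,1]$ and vanishes on $S$. By Lemma 2,

$$q(t)\ge\tfrac1{49}\min\{1,M\rho(t,S)\}^2. \tag{6}$$

In particular, $q\ge\eta\triangleq(M/(7N))^2=2/\kappa$ at every grid point outside $S$.

As in [4], we shift the certificate and set $g_l=2q(l/N)-\eta$. Then $\mathbf Q\mathbf g=\mathbf g$, and $|g_l|\le2$ and $g_lh_l\ge\eta|h_l|$ for every $l$. Consequently,

$$\eta\|\mathbf h\|_1\le\mathbf g^H\mathbf h=\mathbf g^H\mathbf Q\mathbf h\le2\sqrt N\,\|\mathbf Q\mathbf h\|_2.$$

Each of the $N-n$ unobserved DFT coefficients of $\mathbf h$ thus has modulus at most $\|\mathbf h\|_1/\sqrt N\le\kappa\|\mathbf Q\mathbf h\|_2$. Parseval's identity gives

$$\|\mathbf h\|_2^2\le\big(1+(N-n)\kappa^2\big)\|\mathbf Q\mathbf h\|_2^2,$$

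which is (5). Finally, $40\pi^2>392$, so $\beta(n,N)\ge\kappa^2$ whenever $\bar c_3\ge40$, and (2) follows. $\square$

### 3.1. Comparison with Earlier Proofs

The argument above relates to earlier work as follows.

- **The shortest earlier route.** The shortest route to Theorem 1 that we know combines the $l_1$ estimate of [4] with the Parseval step above. For $n>256$ it already gives the order of (5). Like the proof in [5], it needs the polynomial of [2]. That construction requires tail bounds for a kernel and three of its derivatives, inversion of a block interpolation system, and numerical estimates near and far from the spikes. Lemmas 1 and 2 replace all of this. The construction of [2] does cover arbitrary signs and a slightly smaller separation, but Theorem 1 needs neither.

- **Related lower bounds.** The function $q$ is studied quantitatively in [9, 10], in the latter under separation $4/M$. The closest estimate to Lemma 2 that we know is Diederichs' bound for Vandermonde matrices with colliding pairs of nodes [11, Corollary 4.2]. It uses a band-limited minorant and Poisson summation. It assumes separation $3/(M+1)$, whereas $\Delta^+_{sep}$ provides only $2/(M-1)$.

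- **Classical ideas.** The case $d>1/M$ of Lemma 2 is a discrete relative of the coefficient inequality of Ingham [12] and Mordell [13]. Proving polynomial inequalities by counting zeros is a classical method, used for example in [14]. Exchanging one linear factor for another is a standard device in nonharmonic Fourier series [15].

### 3.2. Application to Specific Algorithms

The algorithmic guarantees of [5] follow, now with an explicit constant.

**Corollary 1.** *In (1), let $n\ge5$, $\mathbf x^\star\in\Delta^+_{sep}$ and $\|\mathbf w\|_2\le\epsilon$. Every $\mathbf x^\#\ge\mathbf 0$ with $\|\mathbf y-\mathbf Q\mathbf x^\#\|_2\le\epsilon$ satisfies*

$$\|\mathbf x^\#-\mathbf x^\star\|_2\le2\epsilon\sqrt{1+(N-n)\kappa^2}.$$

*Proof.* The triangle inequality gives $\|\mathbf Q(\mathbf x^\#-\mathbf x^\star)\|_2\le2\epsilon$. Apply (5). $\square$

This covers the feasibility problem and $l_1$ minimization under these two constraints. It also covers non-negative least squares, whose residual is at most that of $\mathbf x^\star$.

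## 4. TIGHTNESS RESULTS

This section is not needed for Theorems 1 and 2. It shows that (6) also determines the MC up to an absolute constant. The lower bound uses a finite-difference example, in the spirit of [1, 4], and the upper bound uses the Schur test.

**Theorem 3.** *For $n\ge5$,*

$$\frac{\sqrt6}{\pi^2}\left(\frac Nn\right)^{5/2}\le MC\le800\left(\frac Nn\right)^{5/2}.$$

*Proof.* For the lower bound, take $x_0^\star=2$ and $x^\#_1=x^\#_{N-1}=1$, with all other entries zero. Their difference $\mathbf h$ has norm $\sqrt6$. Its $n$ observed DFT coefficients have moduli $4N^{-1/2}\sin^2(\pi k/N)\le N^{-1/2}(\pi n/N)^2$. Hence $\|\mathbf Q\mathbf h\|_2\le\pi^2(n/N)^{5/2}$.

For the upper bound, let $\mathbf h,S,\mathbf P,q$ be as in the proof of Theorem 2. Write $L=N/M\ge2$, $\mathbf a_l=\mathbf a(l/N)$, $q_l=q(l/N)$ and $I=\{l:h_l\ge0\}$. Split $\mathbf h=\mathbf h^+-\mathbf h^-$ into its positive and negative parts. For $\mathbf u\in\mathbb R^N$, put $\mathbf T(\mathbf u)=\sum_lu_l\mathbf a_l\mathbf a_l^H$. Its Frobenius norm satisfies

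$$\|\mathbf T(\mathbf u)\|_F^2=\sum_{l,m}u_lu_mK\Big(\frac{l-m}N\Big),\qquad K(t)=\Big(\frac{\sin\pi Mt}{M\sin\pi t}\Big)^2. \tag{7}$$

Since $K\ge0$ and $K(0)=1$, we have $\|\mathbf u\|_2\le\|\mathbf T(\mathbf u)\|_F$ whenever $\mathbf u\ge\mathbf 0$.

Every entry of $\mathbf T(\mathbf h)$ is $\sqrt N/M$ times an observed DFT coefficient of $\mathbf h$, and each coefficient occurs at most $M$ times. Therefore

$$\tau\triangleq\|\mathbf T(\mathbf h)\|_F\le\sqrt L\,\|\mathbf Q\mathbf h\|_2. \tag{8}$$

Since $\mathbf P\mathbf a_l=\mathbf 0$ for $l\notin I$,

$$\tau^2\ge\|\mathbf P\mathbf T(\mathbf h)\mathbf P\|_F^2=\sum_{l,m\in I}h_lh_m|\mathbf a_l^H\mathbf P\mathbf a_m|^2\ge\sum_{l\in I}h_l^2q_l^2. \tag{9}$$

For every $t$, we claim that

$$\sum_{m=0}^{N-1}K(t-m/N)=L,\qquad\sum_{s\in S}K(t-s)\le1+\frac{\pi^2}{24}<\frac32.$$

The identity holds because $K$ is a trigonometric polynomial of degree less than $N$ with mean $1/M$. For the inequality, note that $K(t-s)\le\min\{1,(2M\rho(t,s))^{-2}\}$. By separation, the $i$-th nearest point of $S$ to $t$ is at distance at least $(i-1)/M$, and summing over $i$ proves the claim.

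By (6), $q_m^{-2}\le7^4\big(1+\sum_{s\in S}(M\rho(m/N,s))^{-4}\big)$ for $m\in I$. Writing $m/N=s+r/N$ in $\mathbb T$, with $r$ an integer and $0<|r|\le N/2$, we obtain

$$\sum_{m\in I}K\Big(\frac{l-m}N\Big)q_m^{-2}\le7^4\Big(L+\frac32L^4\sum_{r\ne0}r^{-4}\Big)\le(98L^2)^2. \tag{10}$$

Now insert $2h_lh_m\le(h_lq_l/q_m)^2+(h_mq_m/q_l)^2$, for $l,m\in I$, into (7). With (9) and (10), this gives $\|\mathbf T(\mathbf h^+)\|_F\le98L^2\tau$. The triangle inequality then gives $\|\mathbf T(\mathbf h^-)\|_F\le99L^2\tau$. By (8),

$$\|\mathbf h\|_2\le\sqrt{98^2+99^2}\,L^2\tau\le140L^{5/2}\|\mathbf Q\mathbf h\|_2.$$

The upper bound follows from $L\le2N/n$. $\square$

The exponent $2.5$ of $N$ found in [5] is therefore optimal. For $N\ge2n$, the right side of (2) exceeds the true value by a factor of order $n$.

## 5. CONCLUSION

We gave an elementary proof of the Qiao–Pal bound for positive super-resolution, under the same separation condition and with an explicit constant. The dual certificate is a squared distance to a subspace, and its growth follows from one count of zeros. The same estimate shows that the modulus of continuity has exact order $(N/n)^{5/2}$.
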